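# THE CUTTING STOCK PROBLEM BEYOND SUCCESSIVE DIVISIBILITY

Claude

*Autonomous unpublished manuscript*

A cutting stock problem has the integer round-up property if, for every demand, its optimal value is the value of its linear relaxation rounded up. Marcotte established this property when the piece lengths form one chain under divisibility, and when they form two chains of divisors of the roll length. We show that in both cases a single further length makes the property as hard to recognize as it is in general. With data written in binary, recognition is $\Pi_2^p$-complete when all lengths but one are powers of two. It is also $\Pi_2^p$-complete when all lengths divide the roll length and all but two form a chain. Nevertheless the rounded bound is exceeded by at most one for two chains, and by $O(\log(h+1))$ for $h$ chains. Finally, we prove that bin packing with unit fractions is strongly NP-hard.

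*Key words:* Cutting Stock Problem, Integer Rounding, Divisibility, Polynomial Hierarchy, Unit Fractions.

## 1. Introduction

Pieces of lengths $a_1,\dots,a_n$ are to be cut from rolls of length $b$, where all data are positive integers and $a_i\le b$. A *pattern* is a vector $x\in\mathbb Z^n_+$ with $ax\le b$, and the *knapsack polyhedron* $P$ is the convex hull of the patterns. For a demand $w\in\mathbb Z_+^n$ consider the program

$$\min\ \sum_x \omega_x\quad\text{s.t.}\quad \sum_x\omega_x x\ge w,\quad \omega\ge 0,\ \omega\text{ integral},\tag{CS}$$

with one variable for each pattern. Let $s_w^*$ be its value and $r_w^*$ that of its linear relaxation. As in Marcotte (1985), $(a_1,\dots,a_n:b)$ stands for this family of programs. It has the *integer round-up (IRU) property* if $s_w^*=\lceil r_w^*\rceil$ for every $w$. Equivalently, for every $k\ge1$, each integral point of $kP$ is a sum of $k$ patterns (Baum and Trotter (1981)).

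Call a set of lengths a *chain* if it is totally ordered by divisibility. Marcotte (1985) proved the IRU property for one chain and arbitrary $b$, and for two chains whose members all divide $b$. The property can fail (Marcotte (1986)), and $s_w^*-r_w^*$ is now known to be unbounded (OpenAI (2026)). There remains the question behind Marcotte's theorems: which problems $(a_1,\dots,a_n:b)$ have the property?

Our main result is that this question is complete for the second level of the polynomial hierarchy, and becomes so immediately outside her two classes. With data in binary, the situation is as follows.

| Lengths | $b$ arbitrary | all lengths divide $b$ |
|---|---|---|
| a chain | IRU always holds | IRU always holds |
| a chain and one more length | $\Pi_2^p$-complete (Theorem 5.5) | IRU always holds |
| a chain and two more lengths | $\Pi_2^p$-complete | $\Pi_2^p$-complete (Theorem 4.6) |

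Thus, unless NP = coNP, neither the presence nor the absence of the property has certificates that can be checked in polynomial time, even in these classes.

The closest complexity results that we know are those of Pap (2011), who showed that recognizing Hilbert bases is coNP-complete, and of Qu and Lee (2026), who showed the same for the decomposition property of 0/1 polytopes given by their vertices. There the generating points are listed explicitly. Here they are determined by one inequality, and in the affirmative case a reduction must control the whole integer hull and every demand. We use the chain to forbid carries in a list of linear forms on a triangle. The triangle is so thin that all its decompositions are automatic except along one line. The encoding of Boolean variables by residues is borrowed from hardness proofs for Diophantine approximation (Lagarias (1985), Eisenbrand and Rothvoss (2009)).

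Problems in which all lengths divide $b$ have also been studied as rectangular simplices (Bruns and Gubeladze (1999)), as splittable or half-factorial sets (Erdős and Zaks (1990)), and as embeddings of weighted projective spaces (Muller and Paemurru (2025)). Corollary 4.7 gives the consequences for the last two subjects.

Section 2 contains preliminary lemmas. Section 3 bounds the error of the rounded value in terms of the number of chains. Sections 4 and 5 prove the two completeness theorems. Section 6 proves that bin packing with unit fractions, whose complexity was left open by Bar-Noy, Ladner and Tamir (2007), is strongly NP-hard. Throughout, $\{\theta\}$ denotes the fractional part of a real number $\theta$.

## 2. Preliminary lemmas

For a chain $a_1|a_2|\cdots|a_n$ and $w\in\mathbb Z^n_+$, put $Y_j(w)=\sum_{l\ge j}(a_l/a_j)w_l$. The first lemma is the greedy argument of Marcotte (1985) and of Coffman, Garey and Johnson (1987), stated for rolls of unequal lengths.

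**Lemma 2.1.** *The demand $w$ can be cut from rolls of lengths $L_1,\dots,L_k\ge 0$ if and only if $Y_j(w)\le\sum_i\lfloor L_i/a_j\rfloor$ for every $j$.*

**Proof.** Necessity is clear. For sufficiency, cut the pieces in order of decreasing index. When a piece of index $j$ is reached, all earlier pieces are multiples of $a_j$, and their total length is less than $a_jY_j(w)$. On some roll $i$ the length used is therefore a multiple of $a_j$ smaller than $a_j\lfloor L_i/a_j\rfloor$, and the piece fits there. □

Let $F_1,\dots,F_n$ be integer-valued functions on a finite set $Z$ of integral points. Consider weights $\omega_z\ge0$ $(z\in Z)$ such that $k=\sum\omega_z$ is a positive integer and $S=\sum\omega_z z$ is integral. We call the family *roundable* if, for all such weights, there are $z^1,\dots,z^k\in Z$ with

$$\sum_i z^i=S,\qquad \sum_iF_j(z^i)\ge\Big\lfloor\sum_z\omega_zF_j(z)\Big\rfloor\quad\text{for every } j.$$

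Adding an affine function with integer coefficients to any $F_j$ does not affect this property.

**Lemma 2.2.** *Let $a_1|\cdots|a_n$, and let $c$ be a vector of further lengths. Then $(a_1,\dots,a_n,c:b)$ has the IRU property if and only if the functions $F_j(z)=\lfloor (b-cz)/a_j\rfloor$ are roundable on the set $Z$ of integral $z\ge0$ with $cz\le b$.*

**Proof.** Suppose that the family is roundable, and let $(w,S)$ be an integral point of $kP$. Write it as a nonnegative combination of patterns of total weight $k$. Let $\omega_z$ be the weight of the patterns whose $c$-part is $z$. By Lemma 2.1 for one roll, $Y_j(w)\le\sum\omega_zF_j(z)$. The points $z^i$ then satisfy $Y_j(w)\le\sum_iF_j(z^i)$, so $w$ can be cut from the remaining lengths $b-cz^i$.

Conversely, assume the IRU property and let weights be given. Put $y_j=\lfloor\sum\omega_zF_j(z)\rfloor$. Since $F_j\ge(a_{j+1}/a_j)F_{j+1}$, we have $y_j\ge(a_{j+1}/a_j)y_{j+1}$. Hence there is $w\in\mathbb Z^n_+$ with $Y_j(w)=y_j$ for every $j$. The system

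$$\omega'\ge0,\quad \sum\omega'_z=k,\quad \sum\omega'_zz=S,\quad \sum\omega'_zF_j(z)\ge y_j\quad(1\le j\le n)$$

has a rational solution, say with common denominator $D$. Apply Lemma 2.1 with $D\omega'_z$ rolls of length $b-cz$ for each $z$. It shows that $D(w,S)$ is a sum of $Dk$ patterns. Thus $(w,S)\in kP$, and so $(w,S)$ is a sum of $k$ patterns. By Lemma 2.1 their $c$-parts are the required points. □

**Lemma 2.3.** *Recognizing the IRU property is in $\Pi_2^p$.*

**Proof.** Let $w$ be an integral point of $kP$ that is not a sum of $k$ patterns, with $k$ minimal. By Carathéodory's theorem, $w$ is a combination of at most $n+1$ patterns, with rational weights of total $k$. Each weight is less than 1, since otherwise we could subtract that pattern. Hence $k\le n$, and the combination can be chosen of polynomial size. The IRU property therefore says that for every such combination with integral value there exist $k$ patterns with the same sum. □

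We shall reduce from the following problem, denoted (ZS). The data are positive integers $\gamma_1,\dots,\gamma_d$, $m$ and $q$, where $2q\le d$ and $m$ divides $\sum\gamma_v$. Let $V=\{1,\dots,d\}$ and $\gamma(K)=\sum_{v\in K}\gamma_v$. A *selection* is a set consisting of one element from each of the pairs $\{2i-1,2i\}$, $1\le i\le q$. The question is whether for every selection $X$ there is a nonempty $K\subseteq V\setminus X$ with $m\,|\,\gamma(K)$.

**Lemma 2.4.** *(ZS) is $\Pi_2^p$-hard.*

**Proof.** It is $\Pi_2^p$-hard to decide a sentence $\forall\,\exists\,\Phi$ with $\Phi$ in 3-CNF (Stockmeyer (1976)). We start from the usual reduction to subset sum, with one decimal digit for each variable and each clause. Each literal gives a number with a 1 in the digit of its variable and in the digits of the clauses containing it. Each clause gives two numbers with a 1 in its own digit. The target $\tau$ has a 1 in each variable digit and a 3 in each clause digit. A set of literals can be completed by clause numbers to the sum $\tau$ exactly when it is a satisfying assignment.

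Let $C\ge\tau$ be the total of these numbers and let $m=10C$. Adjoin $m-\tau$, $3C$ and $6C+\tau$, so that the total becomes $2m$. The pairs are $\{3C,6C+\tau\}$ and the two literals of each universal variable.

Any sum of numbers outside the first pair is congruent modulo $m$ to an integer in $[-C,C]$. Adding exactly one of $3C$ and $6C+\tau$ to it cannot give a multiple of $m$. Hence a suitable $K$ contains neither of them, and it must consist of $m-\tau$ and a set with sum $\tau$. A selection prescribes the false literal of each universal variable. Thus the answer is yes exactly when the sentence is true. □

## 3. Cutting stock problems whose lengths form $h$ chains

The two bounds in this section have short proofs. They show how small the error is in the problems considered later.

**Theorem 3.1.** *If the lengths form two chains, then $s_w^*\le\lceil r_w^*\rceil+1$ for every $w$.*

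**Proof.** Let $k=\lceil r^*_w\rceil\ge1$, and write $w$ as a combination of patterns of total weight $k$. Order these patterns by the length they devote to the first chain. Assign to them consecutive subintervals of $[0,k]$, with lengths equal to their weights. The length devoted to the first chain is then a nondecreasing function $L:[0,k]\to[0,b]$.

For a length $a_j$ of the first chain, the corresponding $Y_j$ is at most
$$\int_0^k\lfloor L(t)/a_j\rfloor\,dt\le\sum_{i=1}^k\lfloor L(i)/a_j\rfloor.$$
For a length $a_j$ of the second chain it is likewise at most $\sum_{i=0}^{k-1}\lfloor (b-L(i))/a_j\rfloor$. Divide $k+1$ rolls into parts of lengths $L(i)$ and $b-L(i)$, $0\le i\le k$, and apply Lemma 2.1 to each chain. □

The next proof combines the familiar elimination of small pieces with the theorem of Hoberg and Rothvoss (2017) that $s_w^*-r_w^*=O(\log(r_w^*+2))$.

**Theorem 3.2.** *If the lengths form $h$ chains, then $s_w^*-\lceil r_w^*\rceil=O(\log(h+1))$, with an absolute implied constant.*

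**Proof.** We may assume that the lengths are distinct. Let $e\ge2$ be an integer, and let $w$ have the fewest pieces subject to $s_w^*\ge\lceil r_w^*\rceil+e$. Discard the lengths with zero demand, and let $n$ lengths remain.

In a basic optimal solution of the relaxation every weight is less than 1. Otherwise, removing the pieces covered by that pattern would lower $r_w^*$ by at least 1 and $s_w^*$ by at most 1. Hence $k=\lceil r_w^*\rceil\le n$.

Remove a shortest piece, of length $a_1$ say. The others fit in $k+e-1\ge k+1$ rolls, none of which has room for it. Thus $(k+1)(b-a_1)<kb$, and $a_1>b/(n+1)$. Distinct members of a chain differ by a factor of at least 2, so $n\le h(1+\log_2(n+1))$. Therefore $\log(r_w^*+2)=O(\log(h+1))$, and the cited theorem bounds $e$. □

## 4. Cutting stock problems of the form $(a_1,\dots,a_n,c_1,c_2:b)$, where $a_1|\cdots|a_n$ and all lengths divide $b$

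Fix an instance of (ZS). We construct from it a triangle and a list of linear forms. Put

$$N=2^{q+2}-1,\qquad W=2d^2,\qquad A=W+1+\gamma(V),$$
$$G=6\,d!\,(W+1)A^2Nm\prod_v\gamma_v,$$
$$p_v=vG-1\quad(v\in V),\qquad \lambda=\prod_vp_v,\qquad\varepsilon=\sum_v1/p_v.$$

The $p_v$ are coprime to $G$. They are also pairwise coprime, because $up_v-vp_u=v-u$ divides $G$ for $u\ne v$. Since $\varepsilon\le2d/G$,

$$\varepsilon p_u<W\quad(u\in V),\qquad A^2\varepsilon<\frac1{2Nm}.\tag{4.1}$$

Let $\mathbf 1$ be the vector of $d$ ones and $e^u$ the $u$th unit vector. Let $\alpha$ be one of the vectors $\mathbf 1$, $\mathbf 1+\frac12e^u$, $\mathbf 1+e^u$, $\mathbf 1+We^u$, $\gamma/m$, and define

$$\varphi_\alpha(x)=-x\sum_v\frac{\alpha_v(p_v+1)}{p_v}.$$

Each numerator $\alpha_vvG$ is an integer whose prime factors divide $G$. Hence $\varphi_\alpha(x)=\rho x/\lambda$ for an integer $\rho$ coprime to $\lambda$.

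We say that an integer $x$ *represents* $K\subseteq V$ if $x\equiv-1 \pmod{p_v}$ for $v\in K$ and $x\equiv0\pmod {p_v}$ for $v\notin K$. In that case

$$\varphi_\alpha(x)\equiv\sum_{v\in K}\alpha_v+\delta_\alpha(K)\pmod 1,\qquad\text{where }\delta_\alpha(K)=\sum_{v\in K}\frac{\alpha_v}{p_v}.\tag{4.2}$$

By (4.1), $\delta_\alpha(K)+\delta_\alpha(V\setminus K)=\delta_\alpha(V)<1/(2Nm)$.

Let $\ell_1,\dots,\ell_n$ be the following linear forms in $(x,y)$, in this order:

(a) $\varphi_{\mathbf 1}(x)-y/N$;

(b) $\varphi_{\mathbf 1+e^u/2}(x)+(-1)^u2^{\lceil u/2\rceil}y/N$, for $1\le u\le 2q$;

(c) $\varphi_{\mathbf 1}(x)$, together with $\varphi_{\mathbf 1+e^u}(x)$ and $\varphi_{\mathbf 1+We^u}(x)$ for $u\in V$;

(d) $\varphi_{\gamma/m}(x)$.

A sum $z^1+\dots+z^k$ of integral points is *carry-free* if $\sum_i\{\ell_j(z^i)\}<1$ for every $j$. This is the same as $\sum_i\lfloor\ell_j(z^i)\rfloor=\lfloor\ell_j(\sum_i z^i)\rfloor$. A sum remains carry-free when terms are merged, and when terms from $\lambda\mathbb Z\times N\mathbb Z$ are added.

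For an integer $y$, let $X(y)$ be the set of $u\le2q$ such that $\{(-1)^u2^{\lceil u/2\rceil}y/N\}>1/2$. It contains at most one element of each pair.

**Lemma 4.3.** *Let $x,x',y$ be integers with $x+x'\equiv-1\pmod\lambda$. The sum $(x,0)+(x',y)$ is carry-free if and only if $x$ represents a set $K\subseteq V\setminus X(y)$ with $m\,|\,\gamma(K)$.*

**Proof.** Suppose that the forms (c) have no carry. Then $\{\varphi_\alpha(x)\}\le\{\varphi_\alpha(-1)\}=\delta_\alpha(V)$ for each of them. In particular $\eta=\{\varphi_{\mathbf 1}(x)\}$ lies in $[0,\varepsilon]$. Fix $u$, and choose $\xi\equiv-x\pmod{p_u}$ with $|\xi|<p_u/2$. For $h\in\{1,W\}$ the form $\varphi_{\mathbf 1+he^u}$ gives

$$\{\eta+h\xi/p_u\}\le\varepsilon+h/p_u<1/2.$$

If $\eta+h\xi/p_u$ lies in $(-1/2,1)$, it therefore equals its fractional part, and

$$-\varepsilon p_u\le h\xi\le\varepsilon p_u+h.$$

This applies to $h=1$, and gives $|\xi|\le W$ by (4.1). Then $|\eta+W\xi/p_u|\le A^2\varepsilon<1/2$, so it also applies to $h=W$, and gives $\xi\in\{0,1\}$. Thus $x$ represents a set.

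It remains to consider the case in which $x$ represents some $K$. Then $x'$ represents $K'=V\setminus K$. We compute the two fractional parts for each form from (4.2), writing $\delta$ for $\delta_\alpha$.

For (c) they are $\delta(K)$ and $\delta(K')$. For (a) they are $\delta(K)$ and $\{-y/N\}+\delta(K')$. In neither case is there a carry.

For (d) they are $\{\gamma(K)/m\}+\delta(K)$ and $\{-\gamma(K)/m\}+\delta(K')$. There is no carry exactly when $m\,|\,\gamma(K)$.

For (b), put $\sigma=\{(-1)^u2^{\lceil u/2\rceil}y/N\}$. If $u\notin K$, they are $\delta(K)$ and $\{\frac12+\sigma\}+\delta(K')$. There is no carry, since $\{\frac12+\sigma\}\le1-1/(2N)$. If $u\in K$, they are $\frac12+\delta(K)$ and $\sigma+\delta(K')$. As $N$ is odd, there is a carry exactly when $\sigma>\frac12$, that is, when $u\in X(y)$. □

Define the integer $H$ by $H/\lambda=\{\varphi_{\mathbf 1+e^1/2}(-1)\}$. It is coprime to $\lambda$, and by (4.2)

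$$\frac12<\frac H\lambda=\frac12+\delta_{\mathbf 1+e^1/2}(V)<\frac12+\frac1{2N}.\tag{4.4}$$

Put $\mu=NH$, which is also coprime to $\lambda$. Let $\Delta$ be the triangle with vertices $(0,0)$, $(\lambda,0)$ and $(0,\mu)$. Every $\ell_j$ is integral at these vertices.

**Lemma 4.5.** (i) *If the answer to (ZS) is yes, then for every $k\ge1$ each integral point of $k\Delta$ is a carry-free sum of $k$ integral points of $\Delta$.*

(ii) *If the answer is no, there is an integer $y$, $0<y<N$, such that for no $k\ge2$ is the point $((k-1)\lambda-1,y)$ of $k\Delta$ such a sum.*

**Proof.** (i) We use induction on $k$, the case $k=1$ being trivial. Let $(x,y)\in k\Delta$ be integral, with $k\ge2$. If $x\ge\lambda$ or $y\ge\mu$, we subtract a vertex. Otherwise $(x,y)\in2\Delta$. It then suffices to find two terms, since copies of the origin may be added.

By (4.4), $N/\mu<2/\lambda$. So $\Delta$ contains the rectangle $[0,\lambda-2]\times[0,N]$. If $x\le\lambda-2$, we take $(0,N\lfloor y/N\rfloor)$ as the first term, and the second lies in this rectangle.

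Let $x=\lambda-1$. Since $X(y)$ is contained in a selection, there is a nonempty $K\subseteq V\setminus X(y)$ with $m\,|\,\gamma(K)$. Let $\kappa$ represent $K$, with $1\le\kappa\le\lambda-1$. By Lemma 4.3, the sum

$$(\kappa,Nh)+(\lambda-1-\kappa,\ y-Nh)$$

is carry-free for every integer $h$. Its first term is in $\Delta$ when $0\le h\le h_0$, where $h_0=H-\lceil H\kappa/\lambda\rceil\ge0$.

If $\lfloor y/N\rfloor\le h_0$, take $h=\lfloor y/N\rfloor$. The second term then lies in the rectangle.

Otherwise take $h=h_0$, so that $0\le y-Nh<N\lceil H\kappa/\lambda\rceil$. The second term is in $\Delta$ provided $\lceil H\kappa/\lambda\rceil\le H(\kappa+1)/\lambda$, that is, provided $\{-H\kappa/\lambda\}\le H/\lambda$. With $\alpha=\mathbf 1+e^1/2$ we have indeed

$$\{-H\kappa/\lambda\}=\{\varphi_\alpha(\kappa)\}\le\tfrac12+\delta_\alpha(K)\le H/\lambda.$$

(ii) Let $X$ be a selection for which no suitable $K$ exists. Let $y$ have the binary digits $1,\beta_1,\dots,\beta_q,0$, most significant first, where $\beta_i=1$ exactly when $2i\in X$. Doubling modulo $N$ rotates these digits, and a residue exceeds $N/2$ exactly when its leading digit is 1. Hence $X(y)=X$ and $N/2<y<N$.

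Suppose that $((k-1)\lambda-1,y)$ is a carry-free sum of integral points of $\Delta$. If two terms have positive second coordinates, merge the terms into a sum $(x',y')+(x'',y'')$ with $y',y''>0$. The first form in (c) shows that $\{\varphi_{\mathbf 1}(x')\}$ and $\{\varphi_{\mathbf 1}(x'')\}$ are at most $\varepsilon<1/N$. The fractional parts for (a) are then at least $1-y'/N$ and $1-y''/N$. Their sum exceeds 1, which is impossible.

Thus one term is $(x',y)$, and the others add up to a point $(x,0)$. By Lemma 4.3 and the choice of $X$, the integer $x$ represents the empty set. So $x'\equiv-1\pmod\lambda$, and $x'\ge\lambda-1$. But $y/N\ge\frac12+\frac1{2N}>H/\lambda$, whence $y/\mu>1/\lambda$. Therefore $(x',y)\notin\Delta$, a contradiction. □

**Theorem 4.6.** *With data in binary, it is $\Pi_2^p$-complete to decide whether $(a_1,\dots,a_n,c_1,c_2:b)$ has the IRU property, where $a_1|\cdots|a_n$ and all lengths divide $b$.*

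**Proof.** Membership follows from Lemma 2.3. For hardness, write $\ell_j(x,y)=\rho_jx/\lambda+\sigma_jy/N$. Each $\rho_j$ is coprime to $\lambda$. The integer $\sigma_j$ is coprime to $N$ for $j\le2q+1$, and is zero for larger $j$.

Starting from $D_0=1$, choose $D_j=f_jD_{j-1}$, with an integer $f_j$ between 2 and $\lambda N+1$, so that

$$HD_j\equiv-\rho_j\pmod\lambda,\qquad D_j\equiv-\sigma_j\pmod N.$$

The Chinese remainder theorem supplies $f_j$. Indeed $HD_{j-1}$ is always invertible modulo $\lambda$, and $D_{j-1}$ is invertible modulo $N$ when $j\le 2q+1$. For larger $j$ we take $f_j\equiv0\pmod N$. Put

$$b=\lambda\mu D_n,\qquad c_1=b/\lambda,\qquad c_2=b/\mu,\qquad a_{n+1-j}=b/(HD_j).$$

These numbers can be computed in polynomial time, and they have the required divisibility properties.

In Lemma 2.2 we now have $Z=\Delta\cap\mathbb Z^2$, and

$$\frac{b-c_1x-c_2y}{a_{n+1-j}}=HD_j-\frac{HD_j\,x}{\lambda}-\frac{D_j\,y}{N}.$$

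This differs from $\ell_j(x,y)$ by an affine function with integer coefficients. So the IRU property holds if and only if the functions $\lfloor\ell_j\rfloor$ are roundable on $Z$.

For any weights, $\sum\omega_z\lfloor\ell_j(z)\rfloor\le\ell_j(S)$. Equality holds for weights supported on the vertices of $\Delta$, and every $S\in k\Delta$ arises from such weights. Hence the family is roundable exactly when, for every $k$, each integral point of $k\Delta$ is a carry-free sum of $k$ points of $Z$. Lemmas 4.5 and 2.4 complete the proof. □

A subset of a finite abelian group is *half-factorial* if and only if every minimal zero-sum sequence $g_1,\dots,g_l$ of its elements satisfies $\sum1/\operatorname{ord}(g_i)=1$ (see Geroldinger and Halter-Koch (2006)). An integral polytope $P$ is *very ample* if, for each vertex $v$, every integral point of the cone spanned by $P-v$ is a sum of integral points of $P-v$. This corresponds to very ampleness of the associated line bundle (see Cox, Little and Schenck (2011)).

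**Corollary 4.7.** *Given $b$ and a set of divisors of $b$ that includes 1, all in binary, it is $\Pi_2^p$-hard to decide*

(i) *whether the set is half-factorial in $\mathbb Z/b\mathbb Z$;*

(ii) *whether $\mathcal O(b)$ is very ample on the complex weighted projective space with these weights.*

**Proof.** Take 1 together with the lengths just constructed. Their knapsack polyhedron $P$ is the whole simplex defined by the knapsack inequality.

(i) A divisor $a$ has order $b/a$. So the set is half-factorial exactly when every collection of total length $kb$ splits into $k$ collections of length $b$. Regarding the pieces of length 1 as waste, this is the IRU property.

(ii) The polytope of the bundle is $P$, and the IRU property implies that $P$ is very ample. Suppose that the answer to (ZS) is no. Let $S=(\lambda-1,y)$, with $y$ as in Lemma 4.5(ii). The proof of Lemma 2.2, with weights on the vertices of $\Delta$, gives $(w,S)\in2P$ with $Y_j(w)=\lfloor(2b-cS)/a_j\rfloor$ for all $j$.

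Let $v$ be the vertex consisting of $\lambda$ pieces of length $c_1$. If $P$ were very ample, $(w,S)+(k-2)v$ would be a sum of $k$ patterns for some $k\ge2$. Their $c$-parts $z^i$ would satisfy $\sum(b-cz^i)=2b-cS$. By Lemma 2.1 they would then form a carry-free sum equal to $((k-1)\lambda-1,y)$, contrary to Lemma 4.5(ii). □

## 5. Cutting stock problems of the form $(a_1,\dots,a_n,c:b)$, where each $a_i$ is a power of two

With a single further length, the set $Z$ of Lemma 2.2 is an interval of integers. We first show that the floors of arbitrary rational affine functions on an interval can be realized. We then transfer the triangle to an interval.

**Lemma 5.1.** *Let $T\ge1$ be an integer, and let $f_1,\dots,f_n$ be affine functions of one variable with rational coefficients. One can construct in polynomial time a problem $(Q,Q^2,\dots,Q^n,c:b)$, with $Q$ a power of two, that has the IRU property if and only if the functions $\lfloor f_j\rfloor$ are roundable on $\{0,\dots,T\}$.*

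**Proof.** We may assume that $f_j(t)=\beta_j+\theta_jt$ with $\beta_j,\theta_j\in[0,1)$. Let $D$ be a common denominator of all coefficients, and let $Q$ be the least power of two exceeding $3D(T+1)$. Put

$$g_j(t)=\lceil Q\beta_j\rceil+\lceil Q\theta_j\rceil t,\qquad E(t)=\sum_{j=1}^nQ^{j-1}g_j(t)=E_0+E_1t.$$

Then $0\le E_0,E_1<2Q^n$. Let $\Lambda=2(T+2)Q^n$, $c=\Lambda-E_1$ and $b=E_0+T\Lambda$. We have

$$b-ct=(T-t)\Lambda+E(t).$$

This is nonnegative for $t=T$ and negative for $t=T+1$. Thus $Z=\{0,\dots,T\}$.

Consider $(b-ct)/Q^j$ for $t\in Z$. The term $(T-t)\Lambda$ and the terms of $E$ with index above $j$ contribute an affine function with integer coefficients. The term of index $j$ contributes $f_j(t)$, plus an amount between 0 and $(T+1)/Q$. Since $0\le g_i(t)\le Q(T+1)$, the remaining terms contribute between 0 and $2(T+1)/Q$.

The total error lies in $[0,1/D)$, and $f_j(t)$ is a multiple of $1/D$. So the error does not change the floor, and Lemma 2.2 applies. □

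We return to the triangle $\Delta$ and the forms $\ell_j$ of Section 4. Put $R=2\lambda+1$ and

$$t(x,y)=R\mu x+\lambda y,\qquad \nu(x,y)=x/\lambda+y/\mu,\qquad T=R\lambda\mu.$$

The vertices of $\Delta$ have $t$-values $0$, $\lambda\mu$ and $T$. Since $t=\lambda\mu(\nu+2x)$,

$$\text{an integral point with } t\ge0 \text{ and } \nu\le1 \text{ has } x\ge0.\tag{5.2}$$

As $R\mu$ and $\lambda$ are coprime, there is an integral linear form $g$ with $g(-\lambda,R\mu)=1$. Then $(t,g)$ is a unimodular system of coordinates. Increasing $g$ by 1 with $t$ fixed increases $y$ by $R\mu$ and $\nu$ by $2\lambda$. Therefore $y\ge0$ is equivalent to $g\ge L(t)$, and $\nu\le1$ is equivalent to $g\le U(t)$, for a linear function $L$ and an affine function $U$.

On the line $y=0$ we have $\nu=t/T$. So for $0\le t\le T$,

$$0\le U(t)-L(t)=\frac{1-t/T}{2\lambda}<1,\qquad\text{and hence}\quad\lfloor U(t)\rfloor\le\lceil L(t)\rceil.\tag{5.3}$$

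Finally write $\ell_j=\theta_jt+\theta_j'g$. The coefficient $\theta'_j=\ell_j(-\lambda,R\mu)$ is an integer, so $\ell_j\equiv\theta_jt\pmod1$ at integral points.

**Lemma 5.4.** *The functions $\lfloor-L(t)\rfloor$, $\lfloor U(t)\rfloor$ and $\lfloor\theta_jt\rfloor$ $(1\le j\le n)$ are roundable on $\{0,\dots,T\}$ if and only if, for every $k$, each integral point of $k\Delta$ is a carry-free sum of $k$ integral points of $\Delta$.*

**Proof.** Suppose that the family is roundable, and let $z\in k\Delta$ be integral. Express $z$ by weights of total $k$ on the vertices, and transfer these weights to their $t$-values. At a vertex, $\theta_jt$ is an integer, and $\lceil L(t)\rceil=g=\lfloor U(t)\rfloor$ by (5.3). We obtain $t_1,\dots,t_k$ with sum $t(z)$ such that

$$\sum_i\lceil L(t_i)\rceil\le g(z)\le\sum_i\lfloor U(t_i)\rfloor,\qquad\sum_i\lfloor\theta_jt_i\rfloor\ge\lfloor\theta_jt(z)\rfloor.$$

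By (5.3), $\lceil L(t_i)\rceil=\lfloor U(t_i)\rfloor$ for every $i$. Let $z^i$ be the integral point with $t=t_i$ and with $g$ equal to this common value. It has $y\ge0$ and $\nu\le1$, so it lies in $\Delta$ by (5.2). The points $z^i$ add up to $z$, and the last inequality says that their sum is carry-free.

Conversely, suppose that the carry-free sums exist. Let weights $\omega_t$ of total $k$ be given, with $S=\sum\omega_tt$ an integer. Put

$$g^-=\Big\lceil\sum\omega_t\lceil L(t)\rceil\Big\rceil,\qquad g^+=\Big\lfloor\sum\omega_t\lfloor U(t)\rfloor\Big\rfloor.$$

Then $g^-\ge\lceil L(S)\rceil$, and $g^-\ge g^+$ by (5.3). It suffices to find $t_1,\dots,t_k\in\{0,\dots,T\}$ with sum $S$ and

$$\sum\lceil L(t_i)\rceil\le g^-,\qquad\sum\lfloor U(t_i)\rfloor\ge g^+,\qquad\sum\lfloor\theta_jt_i\rfloor=\lfloor\theta_jS\rfloor.$$

Suppose first that $g^+\le L(S)$. Choose the $t_i$ with sum $S$ so that all but at most one are equal to $0$ or $T$. The linear functions $L(t)$ and $\theta_jt$ are integral at $0$ and $T$. This gives the first and third conditions. The second follows from
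$$\sum\lfloor U(t_i)\rfloor\ge\sum\lfloor L(t_i)\rfloor=\lfloor L(S)\rfloor\ge g^+.$$

Now suppose that $g^+>L(S)$. The integral point $z$ with $(t,g)=(S,g^+)$ has $y>0$. It lies between the points with $(t,g)$-coordinates
$$(S,L(S))\qquad\text{and}\qquad\sum\omega_t\,(t,\lfloor U(t)\rfloor).$$
Both of these satisfy $x\ge0$ and $\nu\le k$. For the first this holds because $y=0$ and $0\le S\le kT$. For the second it follows from (5.2), applied to each term. Hence $z\in k\Delta$.

Write $z$ as a carry-free sum of integral points $z^i\in\Delta$, and put $t_i=t(z^i)$. Since $\lceil L(t_i)\rceil\le g(z^i)\le\lfloor U(t_i)\rfloor$ and $\sum g(z^i)=g^+\le g^-$, all three conditions hold. □

**Theorem 5.5.** *With data in binary, it is $\Pi_2^p$-complete to decide whether $(a_1,\dots,a_n,c:b)$ has the IRU property, where each $a_i$ is a power of two.*

**Proof.** Apply Lemma 5.1 to the functions $-L(t)$, $U(t)$ and $\theta_jt$, which can be computed in polynomial time. By Lemmas 5.4 and 4.5, the resulting problem has the IRU property exactly when the answer to (ZS) is yes. The theorem now follows from Lemmas 2.3 and 2.4. □

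For a fixed number of lengths, (CS) can be solved in polynomial time (Goemans and Rothvoss (2020)). Unless P = NP, this does not extend to a fixed number of chains.

**Corollary 5.6.** *In each of the classes of Theorems 4.6 and 5.5, it is NP-complete to decide whether a given demand $w$, written in binary, can be cut from two rolls. This remains so when $r_w^*\le2$.*

**Proof.** Membership in NP is clear. Start from a formula without universal variables. Then $q=1$, and both selections have a suitable $K$ or neither does. Fix one selection, and form $y$ as in the proof of Lemma 4.5(ii). Express $(\lambda-1,y)$ by weights of total 2 on the vertices of $\Delta$. For the second class, transfer these weights to the $t$-values.

The proof of Lemma 2.2 turns these three weights, in polynomial time, into a demand in $2P$. If the formula is satisfiable, the IRU property holds and two rolls suffice. Otherwise two rolls would give a carry-free sum excluded by Lemma 4.5(ii). □

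## 6. Cutting stock problems of the form $(a_1,\dots,a_n:b)$, where the ratios $b/a_i$ are small integers

The preceding reductions use exponentially large ratios $b/a_i$. If the number of chains is unrestricted, finding an optimal solution is hard even for polynomially bounded ratios. After division by $b$, the problem is that of packing unit fractions into bins of size 1. Distinct primes in the denominators were used by Wojtczak (2018) to prove strong NP-hardness for problems with general rational weights. We use a prime to hold together a group of unit fractions, so that the group behaves as one piece of a prescribed length.

**Theorem 6.1.** *Given positive integers $\lambda_1,\dots,\lambda_n$ and $k$ in unary, it is NP-complete to decide whether $1/\lambda_1,\dots,1/\lambda_n$ can be packed into $k$ bins of size 1.*

**Proof.** Membership in NP is clear. We reduce from 3-Partition. Given integers $\beta_1,\dots,\beta_{3k}$ strictly between $B/4$ and $B/2$, with sum $kB$, one asks whether they can be divided into $k$ sets of sum $B$. This is NP-complete with data in unary (Garey and Johnson (1979)).

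Write $\beta_i/B=u_i/v_i$ in lowest terms, and let $\pi$ be the least prime exceeding $B$ and $3k$. For each $i$, choose a prime $P_i$ not dividing $B$ such that

$$P_iu_i\equiv1\pmod{v_i},\qquad P_i\equiv i\pmod\pi.$$

These conditions hold throughout some reduced residue class modulo $B\pi$. By Linnik (1944), the least prime in such a class is bounded by a fixed polynomial in the modulus. So the $P_i$ can be taken polynomially bounded, and can be found by trial. They are distinct.

Let group $i$ consist of one item $1/(P_iv_i)$ and $(P_iu_i-1)/v_i$ items $1/P_i$. Its total size is $u_i/v_i$. A solution of 3-Partition therefore gives a packing.

Conversely, in a packing into $k$ bins every bin is full. Suppose that a given bin contains $\epsilon_i\in\{0,1\}$ items $1/(P_iv_i)$ and $j_i$ items $1/P_i$. Then

$$\sum_i\frac{j_iv_i+\epsilon_i}{P_iv_i}=1.$$

The prime $P_i$ divides only the $i$th denominator. Hence $j_iv_i+\epsilon_i=P_iu_i'$ for an integer $u_i'$, and $0\le u_i'\le u_i<v_i$. Multiplying by $u_i$ and reducing modulo $v_i$ gives $u_i'\equiv\epsilon_iu_i$. Thus $u_i'=\epsilon_iu_i$, and the bin contains all of group $i$ or none of it. The packing therefore gives a solution of 3-Partition. □

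## 7. Conclusion

Marcotte's two divisibility theorems stop exactly where recognizing the IRU property becomes intractable. One length added to a chain, or two when all lengths divide $b$, give a $\Pi_2^p$-complete problem. Chains nevertheless keep the error small. For a chain and one further length, Theorem 3.1 shows that the whole difficulty concerns a single roll.

The completeness proofs need data in binary, and we do not know the complexity of recognition when $b$ is given in unary. Nor do we know the true order of the largest error for $h$ chains. It tends to infinity with $h$ by OpenAI (2026), and it is at most logarithmic by Theorem 3.2.
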